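# Beyond the Optimal Rates: Nearly Tight Oracle Complexities for ℓ₁-Bounded Finite-Sum Optimization by Steiner Points and Double Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduction minimizes an average of $n$ smooth convex functions at the rate $\mathcal O(1/(nS^2))$ in $S$ passes, and Liu et al. (2022) report the rate $\mathcal O(1/(nS))$ under an equality constraint. Both rates are regarded as optimal. However, the applications that motivate them have a solution in an $\ell_1$ ball of known radius $R$. We show that both exponents can then be improved, and we determine how far.

For Euclidean $L$-smooth components and a known regularizer, our randomized algorithm certifies accuracy $\epsilon$ after $\widetilde{\mathcal O}(n+n^{2/3}(LR^2/\epsilon)^{1/3})$ expected value-and-gradient calls. This corresponds to the rate $\widetilde{\mathcal O}(1/(nS^3))$. For a constraint $Ax=w$ and an $M$-Lipschitz regularizer given by a proximal oracle, the same gradient bound holds, and the total number of calls grows by $\widetilde{\mathcal O}((\|A\|MR/\epsilon)^{2/3})$. Thus $1/(nS)$ becomes $1/(nS^3)+1/(nS)^{3/2}$. For $n\ge2$, small $\epsilon$ and polynomially large dimension, we prove lower bounds for all randomized algorithms that match up to logarithms. Only oracle calls are counted, not the computation between them.

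## 1. Introduction

We study the composite finite-sum problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$

with convex $L$-smooth components $f_i$ and a convex regularizer $h$. Katyusha (Allen-Zhu, 2018), Varag (Lan et al., 2019), VRADA (Song et al., 2020) and RECAPP (Carmon et al., 2022) brought its complexity down to $\mathcal O(n\log\log n+\sqrt{nL\|x^*\|^2/\epsilon})$. Liu et al. (2022) state this bound without the $\log\log n$ factor for their double-snapshot method DAVIS. Woodworth & Srebro (2016) proved that the square-root term is necessary when only the Euclidean norm of $x^*$ is bounded.

*Table 1. Problem (1) with $\|x^*\|_1\le R$, where $L$ and $R$ are treated as constants. Rates refer to $nS$ oracle calls, with $S$ at least polylogarithmic.*

| Method | Rate | Oracle complexity |
|---|---|---|
| VRADA, RECAPP | $\mathcal O(1/(nS^2))$ | $\mathcal O(n\log\log n+\sqrt{n/\epsilon})$ |
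| DAVIS (as stated) | $\mathcal O(1/(nS^2))$ | $\mathcal O(n+\sqrt{n/\epsilon})$ |
| Full-gradient methods (Section 2.2) | $\widetilde{\mathcal O}(1/S^3)$ | $\widetilde{\mathcal O}(n\epsilon^{-1/3})$ |
| **Corollary 3.6** | $\widetilde{\mathcal O}(1/(nS^3))$ | $\widetilde{\mathcal O}(n+n^{2/3}\epsilon^{-1/3})$ |
| **Lower bound (Theorem 5.1)** | $\Omega(1/(nS^3))$ | $\Omega(n^{2/3}\epsilon^{-1/3})$ |

Structured regularizers lead to the equality-constrained problem

$$\min_{x,w}\ \{f(x)+h(w):\ Ax=w\}.\tag{2}$$

SVRG-ADMM (Zheng & Kwok, 2016) solves it at the rate $\mathcal O(1/S)$, and Liu et al. (2022) state the rate $\mathcal O(1/(nS))$ for DAVIS-ADMM. We use their two rates as benchmarks only. None of our proofs relies on them.

*Table 2. Problem (2) with $\|x^*\|_1\le R$ and $M$-Lipschitz $h$. Gradient and proximal calls are counted together, and $L,R,M,\|A\|$ are treated as constants.*

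| Method | Rate | Oracle complexity |
|---|---|---|
| SVRG-ADMM | $\mathcal O(1/S)$ | $\mathcal O(n/\epsilon)$ |
| DAVIS-ADMM (as stated) | $\mathcal O(1/(nS))$ | $\mathcal O(n+1/\epsilon)$ |
| **Theorem 4.1** | $\widetilde{\mathcal O}(1/(nS^3)+(nS)^{-3/2})$ | $\widetilde{\mathcal O}(n+n^{2/3}\epsilon^{-1/3}+\epsilon^{-2/3})$ |
| **Lower bound (Theorems 5.1, 5.2)** | $\Omega(1/(nS^3)+(nS)^{-3/2})$ | $\Omega(n^{2/3}\epsilon^{-1/3}+\epsilon^{-2/3})$ |

**Motivations:** (**I**) Liu et al. (2022) apply their methods to $\ell_1$-regularized logistic regression and to graph-guided fused Lasso with $A=[G;I]$. In both cases $f\ge0$ and the regularizer is at least $\lambda\|x\|_1$, so $\|x^*\|_1\le f(0)/\lambda$. The usual lower bounds rotate the solution into a random direction, which makes its $\ell_1$ norm very large. **Is $1/(nS^2)$ still optimal when $\|x^*\|_1$ is bounded?**

(**II**) Exploiting an $\ell_1$ bound requires cuts that are valid on the whole domain, while variance reduction is accurate only on average. In Problem (2), the two oracles must also be called at different frequencies. **Can one algorithm obtain the full gain for both oracles?**

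**Our Main Contributions:** We propose Steiner-VR, an algorithm whose complexity depends on the Gaussian width of a known set containing a solution. On the $\ell_1$ ball it gives the upper bounds in Tables 1 and 2. Its main ingredient is a single potential that is raised both by sampled gradients and by queries to the regularizer.

We also prove lower bounds without any span assumption. To our knowledge, these are the first nearly tight bounds for either problem in this geometry. They locate the limit of the rate $1/(nS^2)$: up to logarithms, it is optimal for $(R/R_2)^2$ passes and no longer, where $R$ and $R_2$ bound the $\ell_1$ and Euclidean norms of a solution.

## 2. Related Work

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $g$ for a standard Gaussian vector. The Gaussian width and the Steiner point of a nonempty compact convex set $K$ are

$$\omega(K)=\mathbb E\max_{u\in K}\langle g,u\rangle\ge0,\qquad s(K)=\mathbb E\operatorname*{argmax}_{u\in K}\langle g,u\rangle .$$

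The notation $\widetilde{\mathcal O}$ hides powers of logarithms of $n$, $d$, $LR^2/\epsilon$ and $\|A\|MR/\epsilon$.

**Assumption 2.1 (Smoothness).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $\nabla f_i$ is $L$-Lipschitz in the Euclidean norm for a known $L>0$.

**Assumption 2.2 ($\ell_1$ bound).** Some solution satisfies $\|x^*\|_1\le R$ for a known $R$.

An incremental first-order oracle (IFO) call returns $f_i(x)$ and $\nabla f_i(x)$ for chosen $i$ and $x$. A proximal oracle (PO) call returns $p=\operatorname{prox}_{\sigma h}(w)$ and $h(p)$ for chosen $w$ and $\sigma>0$. In Problem (1), $h$ is known. In Problem (2), $A$ is known and $h$ is accessed through the PO. All other computation is exact and free.

### 2.1. Variance Reduction and Structured Regularization

Our sampling step uses the dual ascent argument of SDCA (Shalev-Shwartz & Zhang, 2013) and MISO (Mairal, 2015), inside a proximal outer loop as in Catalyst (Lin et al., 2015). The phases follow accelerated bundle-level methods (Lan, 2015). Calling two oracles at different frequencies is the idea of gradient sliding (Lan & Ouyang, 2022), and we smooth $h$ as in Nesterov (2005). Our hard instances adapt the insensitive chain and the odd–even splitting of Woodworth & Srebro (2016).

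### 2.2. Optimization with Mismatched Norms

Guzmán (2015) asked whether a domain smaller than the ball of the smoothness norm permits faster rates. For one Euclidean-smooth function on the $\ell_1$ ball, the question is whether $1/T^3$ is attainable with $T$ queries. Preprints of Martínez-Rubio, Bullins, Guzmán and Molina (2026) answer this up to logarithms, using centers of nested convex sets that move little. We cite these preprints from memory, and no proof below depends on them. We claim neither the case $n=1$ nor the idea of using such centers in a level method.

The bound on the movement of the Steiner point by the loss of width is due to Bubeck et al. (2020), and Sellke (2020) extended the Steiner point to convex functions. Lemma A.1 is a version of their estimate.

## 3. A Variance Reduction Algorithm with Steiner Points

Both problems are covered by

$$F^*=\min_{x\in X}F(x),\qquad F=f+r+\phi .\tag{3}$$

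Here $X$ is a known nonempty compact convex set with $\omega(X)\le W$ and $\max_{x\in X}\|x\|\le W$. The function $r$ is known, convex and continuous on $X$. The function $\phi$ is convex and $L_0$-smooth for a known $L_0\ge0$, and has its own value-and-gradient oracle.

### 3.1. Main Ideas of Steiner-VR

The algorithm stores every tangent it sees. Let $\check f_i$ be the maximum of the stored tangents of $f_i$, and let $\check f=\frac1n\sum_i\check f_i$. Let $\psi$ be $r$ plus the maximum of the stored tangents of $\phi$. A *snapshot* queries $\phi$ and all $f_i$ at one point.

The outer loop shrinks a set $K\subseteq X$ and measures progress by its width. Sampled gradients push the inner iterate away from $s(K)$, so a tangent of $\phi$ taken at that iterate need not reduce the width. We therefore build the width into the model.

**Definition 3.1 (Lifted model).** For a nonempty compact convex $K\subseteq X$ and $\alpha>0$, let

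$$H_{K,\psi}(v)=\mathbb E\max_{u\in K}\{\langle v+\alpha g,u\rangle-\psi(u)\},\qquad \psi^\#(z)=\sup_v\{\langle v,z\rangle-H_{K,\psi}(v)\}+\alpha\,\omega(K).$$

After any finite convex function is added to $\psi^\#$, every minimizer has the form $\nabla H_{K,\psi}(v)$. Such a point obeys the same movement bound as the Steiner point.

### 3.2. Level Cuts in the Outer Loop

The algorithm keeps a point $x$, at which it has taken a snapshot, and a lower bound $\underline F\le F^*$. A *phase* fixes $\Delta=(F(x)-\underline F)/4$, the level $\nu=\underline F+\Delta$, and

$$\begin{gathered}\theta=\min\Big\{\frac12,\Big(\frac{n\Delta}{2LW^2}\Big)^{1/3}\Big\},\qquad N=\Big\lceil\max\Big\{64\sqrt n,\ \theta\Big(\frac{32L_0W^2}{\Delta}\Big)^{1/3}\Big\}\Big\rceil,\\ \rho=\theta W,\qquad\Lambda=7\sqrt{\log(4N/\theta)},\qquad\alpha=\Lambda\Delta/\rho.\end{gathered}\tag{4}$$

Put $B=2(L+L_0)W^2$, and let $\bar\Gamma$ be the least number of the form $2^j\Delta$ that is at least $2B$. The phase maintains a scale $\Gamma\in\{\Delta,2\Delta,4\Delta,\dots,\bar\Gamma\}$, which determines

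$$\tau=\frac{\theta\Delta}{\Gamma},\qquad\mu=\frac{\Delta^2}{\rho^2\Gamma}\ \ge\ \frac{2\tau L}{n}.\tag{5}$$

For a convex function $q$, write $q^\tau(z)=q(x)+[q(x+\tau(z-x))-q(x)]/\tau$. The potential is

$$V=\min_uP(u),\qquad P(u)=\psi^\#(u)+\check f^\tau(u)+\frac\mu2\|u-s(K)\|^2 .$$

Let $z$ be the minimizer. The last two terms of $P$ are finite everywhere, so the subdifferential sum rule gives $p_i\in\partial\check f_i^\tau(z)$ and $v\in\partial\psi^\#(z)$ with

$$v+\frac1n\sum_ip_i+\mu(z-s(K))=0,\qquad z=\nabla H_{K,\psi}(v).\tag{6}$$

We take the choice of $(v,p_1,\dots,p_n)$ with least norm. All these quantities are recomputed whenever the models or parameters change.

**Algorithm 1: Steiner-VR.**

1. Take a snapshot at any point of $X$. Let $x$ minimize $\check f+\psi$ over $X$, and let $\underline F$ be the minimum. Take a snapshot at $x$.
2. If $F(x)-\underline F\le\epsilon$, output $x$. Otherwise start a phase with $K=X$ and $\Gamma=\bar\Gamma$.
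3. While $K\ne\emptyset$ and $F(x)>\nu+2\Delta$:
   - If $\Gamma>\Delta$, run one epoch (Algorithm 2).
   - Otherwise make a *cut*: set $K\leftarrow\{u\in K:\psi(u)+\check f^\tau(u)\le\nu\}$, and then $\Gamma\leftarrow\bar\Gamma$.
4. If $K=\emptyset$, set $\underline F\leftarrow\nu$. Return to Step 2.

### 3.3. Stochastic Updates and Double Snapshots in the Inner Loop

The first snapshot of an epoch bounds the model error of every component. The second verifies the candidate that the epoch produces.

**Algorithm 2: One epoch.**

1. Take a snapshot at $x+\tau(z-x)$. Set $x_0=x$, $k=0$ and $a_j=N/\tau-N+j$ for $0\le j\le N$.
2. While $k<N$ and $V<F(x)-\Gamma/2$, make one of the following steps.
   - *Sampling step*, with probability $32n/(32n+N)$. Query $f_i$ at $x+\tau(z-x)$ for a uniformly random $i$.
   - *Averaging step*, otherwise. Query $\phi$ at $(a_kx_k+z)/a_{k+1}$, which changes $\psi$ to $\psi^+$. With $v$ from before the query, put
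   $$\eta=H_{K,\psi}(v)-H_{K,\psi^+}(v),\qquad u=\nabla H_{K,\psi^+}(v).$$
   If $\eta\le\Gamma/N$, *accept* the step: set $x_{k+1}=(a_kx_k+u)/a_{k+1}$ and $k\leftarrow k+1$.
3. If $k<N$, halve $\Gamma$ and end the epoch.
4. Take a snapshot at $x_N$. If $F(x_N)\le F(x)-\theta\Delta/4$, make a *descent*: set $x\leftarrow x_N$ and $\Gamma\leftarrow\bar\Gamma$. Otherwise the epoch *fails*.

### 3.4. Convergence Guarantees

Throughout this subsection, Assumption 2.1 and the conditions below (3) hold. The proofs are in Appendix B.

#### 3.4.1. Core Lemmas

**Lemma 3.2 (Progress of one cut).** *During a phase, $K$ contains $\{u\in X:F(u)\le\nu\}$, and $V\ge F(x)-\Gamma$ whenever $K\neq\emptyset$. Each cut either empties $K$ or reduces $\omega(K)$ by at least $\rho/(2\Lambda)$.*

**Lemma 3.3 (Progress of one iteration).** *At the start of an inner step, let $\gamma_i=f_i^\tau(z)-\check f_i^\tau(z)$ and $\bar\gamma=\frac1n\sum_i\gamma_i$.*

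*(a) We have $0\le\gamma_i\le n\Gamma/4$. A sampling step with index $i$ raises $V$ by at least $\gamma_i/(2n)$.*

*(b) An averaging step raises $V$ by at least $\eta$.*

*(c) An accepted step has $u\in K$ and, with $z$ and $V$ from before the step,*
$$\|u-z\|\le\frac{\rho\Gamma}{N\Delta},\qquad\psi^+(u)+f^\tau(u)\le V+2\bar\gamma+\frac{\Gamma}{32}.$$

**Lemma 3.4 (Progress of one epoch).** *Conditionally on the past, an epoch fails with probability at most $1/2$. It makes at most $66n$ IFO calls in expectation and at most $2N+2$ calls to $\phi$.*

#### 3.4.2. Complexity Results

**Theorem 3.5.** *Let $\ell=\log(2+n+(L+L_0)W^2/\epsilon)$. Algorithm 1 stops almost surely, and its output always satisfies $F(x)-F^*\le\epsilon$. The expected numbers of IFO calls and of calls to $\phi$ are, respectively,*

$$\mathcal O\Big(\ell^{3/2}\Big[n\ell+n^{2/3}\Big(\frac{LW^2}{\epsilon}\Big)^{1/3}\Big]\Big)\quad\text{and}\quad\mathcal O\Big(\ell^{3/2}\Big[\sqrt n\,\ell+n^{1/6}\Big(\frac{LW^2}{\epsilon}\Big)^{1/3}+\Big(\frac{L_0W^2}{\epsilon}\Big)^{1/3}\Big]\Big).$$

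For $X=\{x:\|x\|_1\le R\}$ we can take $W=R\sqrt{2\log(2d)}$. Setting $r=h$ and $\phi=0$ gives the following result.

**Corollary 3.6.** *Suppose Assumptions 2.1 and 2.2 hold, and $h$ is known, real-valued and convex. Then Steiner-VR solves Problem (1) to accuracy $\epsilon$ with $\widetilde{\mathcal O}(n+n^{2/3}(LR^2/\epsilon)^{1/3})$ expected IFO calls.*

**Remark 1.** By Markov's inequality, $nS$ calls give error $\widetilde{\mathcal O}(LR^2/(nS^3))$ with probability at least $1/2$, once $S$ exceeds a polylogarithmic threshold. Our rates in the tables are meant in this sense.

### 3.5. Comparison with Existing Algorithms

- **Estimators vs. lower models.** Katyusha and DAVIS use snapshots to correct gradient estimates. Here every sample enters as a true tangent, so no cut removes a point below the level.
- **Separate vs. shared inner problems.** For Problem (1) alone, one would expect Corollary 3.6 to follow also from a full-gradient $1/T^3$ method applied to a Moreau envelope. For Problem (3), solving each of the roughly $\epsilon^{-1/3}$ proximal subproblems by Euclidean sliding gives a dependence on $L_0^{1/2}$. The shared potential gives $L_0^{1/3}$. In Problem (2), this is the difference between $\epsilon^{-5/6}$ and $\epsilon^{-2/3}$.

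## 4. A Nearly Optimal Algorithm for Equality Constrained Optimization

Let $h_\sigma(w)=\min_p\{h(p)+\|p-w\|^2/(2\sigma)\}$ with $\sigma=\epsilon/M^2$. We run Steiner-VR on the $\ell_1$ ball with $r=0$, $\phi(x)=h_\sigma(Ax)$ and accuracy $\epsilon/2$, and return $(x,Ax)$.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold, and $h$ is convex and $M$-Lipschitz in the Euclidean norm for a known $M$. The returned pair is feasible and $\epsilon$-optimal for Problem (2). The expected numbers of IFO and PO calls are, respectively,*

$$\widetilde{\mathcal O}\Big(n+n^{2/3}\Big(\frac{LR^2}\epsilon\Big)^{1/3}\Big)\quad\text{and}\quad\widetilde{\mathcal O}\Big(\sqrt n+n^{1/6}\Big(\frac{LR^2}\epsilon\Big)^{1/3}+\Big(\frac{\|A\|MR}\epsilon\Big)^{2/3}\Big).$$

**Remark 2.** Given $\|A\|$, the algorithm uses $A$ only through one product with $A$ and one with $A^\top$ per PO call. The known radius and the Lipschitz condition are assumptions that Liu et al. (2022) do not make. Both hold in their fused Lasso application.

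## 5. Lower Bounds

The following results cover all randomized algorithms, with queries and outputs anywhere in space. The proofs are in Appendix C.

**Theorem 5.1 (IFO calls).** *Let $n\ge2$, $T\ge1$, $L,R,R_2>0$ and $\lambda\ge0$. Put $k=24+\lceil12T/n\rceil$, and let $d\ge65(T+1)k^4$. For every algorithm making at most $T$ IFO calls, there is an instance of Problem (1) with $h=\lambda\|\cdot\|_1$ that satisfies Assumption 2.1, has a solution with $\|x^*\|_1\le R$ and $\|x^*\|\le R_2$, and on which the output satisfies*

$$F(\hat x)-F(x^*)\ge\frac{L}{32n}\min\Big\{\frac{R^2}{k^3},\frac{R_2^2}{k^2}\Big\}$$

*with probability at least $2/3$.*

**Theorem 5.2 (PO calls).** *Let $T\ge1$, $a,M,R>0$, $k=2T+1$ and $d\ge65k^5$. Let $f=0$ and $A=\frac a{\sqrt2}[I;I]$, so that $\|A\|=a$. For every algorithm making at most $T$ PO calls, there is a convex $M$-Lipschitz $h$ such that Problem (2) satisfies Assumption 2.2 and*

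$$h(A\hat x)-h(Ax^*)\ge\frac{aMR}{6k^{3/2}}$$

*with probability at least $2/3$.*

**Remark 3 (Tightness).** Let $c>0$ be a small absolute constant. For $\epsilon\le cLR^2/n$, success with probability $1/2$ requires $\Omega(n^{2/3}(LR^2/\epsilon)^{1/3})$ IFO calls. This also applies to Problem (2), by taking $h=0$. For $\epsilon\le c\|A\|MR$, a feasible $\epsilon$-optimal pair requires $\Omega((\|A\|MR/\epsilon)^{2/3})$ PO calls in the worst case. Truncation and Markov's inequality extend both bounds to expected counts.

The required dimensions are polynomial. Hence, in these ranges, our IFO count and total count are optimal up to logarithms. If also $\epsilon\le\|A\|^2M^2/(L\sqrt n)$, the last term of our PO bound dominates, and the PO count is separately optimal.

**Remark 4 (Where the rate changes).** Started at the origin, VRADA has expected error $\mathcal O(L\|x^*\|^2/(nS^2))$ for $S\gtrsim\log\log n$ (Song et al., 2020, Theorem 1). Combine this with Corollary 3.6 and Theorem 5.1. For $S$ at least polylogarithmic and polynomially large $d$, the minimax error of Problem (1) under both norm bounds is

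$$\widetilde\Theta\Big(\frac Ln\min\Big\{\frac{R_2^2}{S^2},\frac{R^2}{S^3}\Big\}\Big).$$

## 6. Conclusions

Under a known $\ell_1$ bound and in polynomially large dimension, the optimal oracle rate for Problem (1) is $1/(nS^3)$ up to logarithms. For Problem (2) with a Lipschitz regularizer, it is $1/(nS^3)+1/(nS)^{3/2}$. Steiner-VR stores all tangents and evaluates Gaussian expectations exactly, so we make no claim about running time. It remains open whether these rates can be attained with inexpensive iterations.

## References

Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. RECAPP: Crafting a more efficient catalyst for convex optimization. *ICML*, 2022.

Guzmán, C. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.

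Lan, G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.

Lan, G., Li, Z., and Zhou, Y. A unified variance-reduced accelerated gradient method for convex optimization. *NeurIPS*, 2019.

Lan, G. and Ouyang, Y. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.*, 2022.

Lin, H., Mairal, J., and Harchaoui, Z. A universal catalyst for first-order optimization. *NIPS*, 2015.

Liu, Y., Shang, F., An, W., Liu, H., and Lin, Z. Kill a bird with two stones: Closing the convergence gaps in non-strongly convex optimization by directly accelerated SVRG with double compensation and snapshots. *ICML*, 2022.

Mairal, J. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.

Martínez-Rubio, D., Bullins, B., Guzmán, C., and Molina, M. Preprints on first-order oracle complexity in nondual $\ell_p/\ell_q$ settings, 2026 (cited from memory).

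Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

Sellke, M. Chasing convex bodies optimally. *SODA*, 2020.

Shalev-Shwartz, S. and Zhang, T. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

Song, C., Jiang, Y., and Ma, Y. Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*, 2020.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

Zheng, S. and Kwok, J. T. Fast-and-light stochastic ADMM. *IJCAI*, 2016.

## Appendix A: Preliminaries

**Property 1.** If $q\ge0$ is $\beta$-smooth on $\mathbb R^d$, then $\|\nabla q(z)\|^2\le2\beta q(z)$ and $q(u)\le2q(z)+\beta\|u-z\|^2$.

The first inequality follows by evaluating $q$ at $z-\nabla q(z)/\beta$. The second follows from the first, smoothness and Young's inequality.

**Property 2.** For convex $q$ and $\tau\in(0,1]$, the function $q^\tau$ is convex and nondecreasing in $\tau$. It lies between $q$ and every tangent of $q$ at $x$. Moreover, $f_i^\tau$ is $\tau L$-smooth, and $\check f_i^\tau\le f_i^\tau$. After $f_i$ is queried at $x+\tau(z-x)$, the model $\check f_i^\tau$ dominates the tangent of $f_i^\tau$ at $z$.

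These facts follow from the definition, the monotonicity of difference quotients and $\check f_i(x)=f_i(x)$.

**Property 3.** The function $\psi^\#$ is closed, convex and nondecreasing in $\psi$. Its domain is $K$, and $\psi^\#\ge\psi$ on $K$.

To see this, put $\chi(v)=\max_{u\in K}\{\langle v,u\rangle-\psi(u)\}$. Jensen's inequality and subadditivity of the maximum give $\chi\le H_{K,\psi}\le\chi+\alpha\omega(K)$. Now take conjugates.

**Lemma A.1 (Movement).** *Let $K'\subseteq K\subseteq X$ be nonempty, compact and convex, and let $\psi'\ge\psi$ be continuous and convex on $X$. Write $H=H_{K,\psi}$ and $H'=H_{K',\psi'}$. If $D=\|\nabla H(v)-\nabla H'(v)\|\ge\rho/N$, then $H(v)-H'(v)\ge\alpha D/\Lambda$.*

*Proof.* Define $\chi$ and $\chi'$ as above, and let $\zeta(g)=(\chi-\chi')(v+\alpha g)/\alpha$. This function is nonnegative and $2W$-Lipschitz. Gaussian integration by parts gives $\nabla H(v)-\nabla H'(v)=\mathbb E[g\zeta]$. Thus $D=\mathbb E[t\zeta]$, where $t=\langle e,g\rangle$ for some unit vector $e$.

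For $b\ge0$, we have $t\le b+(t-b)_+$ and $\mathbb E(t-b)_+^2\le e^{-b^2/2}$. The Gaussian Poincaré inequality gives $(\mathbb E\zeta^2)^{1/2}\le\mathbb E\zeta+2W$. By Cauchy–Schwarz,

$$D\le(b+1)\,\mathbb E\zeta+2We^{-b^2/4}.$$

Take $b=2\sqrt{\log(4N/\theta)}$. The last term is then $\rho/(2N)\le D/2$, and $2(b+1)\le\Lambda$. Hence $(H(v)-H'(v))/\alpha=\mathbb E\zeta\ge D/\Lambda$. □

## Appendix B: Proofs for Sections 3 and 4

Lemma 3.2 bounds the number of cuts in a phase. Lemma 3.3 charges both kinds of model error to the increase of $V$. Lemma 3.4 concludes that an epoch in which $V$ rises little is likely to give a descent. Counting epochs then proves Theorem 3.5.

### Proof of Lemma 3.2

Since $\psi+\check f^\tau\le F$ on $X$, a cut keeps every point with $F\le\nu$.

By Properties 2 and 3, $P$ is at least $r$ plus the tangent of $f+\phi$ at $x$. The diameter of $X$ is at most $2W$, so $V\ge F^*-B$. The same smoothness estimate gives $F(x)-\underline F\le B$ after initialization, and this gap never increases. Therefore $V\ge F(x)-2B\ge F(x)-\bar\Gamma$, and the invariant holds whenever $\Gamma$ is reset.

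New tangents only increase $V$. The scale is halved only when $V\ge F(x)-\Gamma/2$. Halving doubles $\tau$ and $\mu$, which cannot decrease $V$. Thus the invariant is preserved.

At a cut we have $\Gamma=\Delta$, so $\mu=\Delta/\rho^2$ and $V\ge F(x)-\Delta>\nu+\Delta$. Suppose the new set $K'$ is nonempty. Let $Z=\operatorname{argmax}_{u\in K'}\langle g,u\rangle$, so that $\mathbb EZ=s(K')$. For every $v$,

$$H_{K,\psi}(v)\ge\langle v,s(K')\rangle+\alpha\omega(K')-\mathbb E\psi(Z).$$

Consequently $\psi^\#(s(K'))\le\mathbb E\psi(Z)+\alpha(\omega(K)-\omega(K'))$. Jensen's inequality for $\check f^\tau$ and the definition of $K'$ now give

$$\nu+\Delta<P(s(K'))\le\nu+\alpha\big(\omega(K)-\omega(K')\big)+\frac{\Delta}{2\rho^2}\|s(K')-s(K)\|^2 .$$

If $\|s(K')-s(K)\|\le\rho$, the width drops by at least $\Delta/(2\alpha)=\rho/(2\Lambda)$. Otherwise apply Lemma A.1 with $\psi=\psi'=0$ and $v=0$. Since $H_{K,0}(0)=\alpha\omega(K)$ and $\nabla H_{K,0}(0)=s(K)$, the width drops by at least $\rho/\Lambda$. □

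### Proof of Lemma 3.3

Define the affine functions $m_i(y)=\check f_i^\tau(z)+\langle p_i,y-z\rangle$ and $m=\frac1n\sum_im_i$. They satisfy $m_i\le\check f_i^\tau\le f_i^\tau$. By (6), for every $y$,

$$\psi^\#(z)+\langle v,y-z\rangle+m(y)+\frac\mu2\|y-s(K)\|^2=V+\frac\mu2\|y-z\|^2.\tag{7}$$

**(a)** Let $P_0,V_0,z_0$ denote the quantities just before the first snapshot of the epoch. Since $P\ge P_0$, strong convexity, Lemma 3.2 and the loop condition give

$$\frac\mu2\|z-z_0\|^2\le V-V_0\le\frac\Gamma2 .$$

Each $\check f_i^\tau$ dominates the tangent of $f_i^\tau$ at $z_0$. Hence, by (5),

$$0\le\gamma_i\le\frac{\tau L}2\|z-z_0\|^2\le\frac{n\Gamma}4 .$$

Put $\xi=\nabla f_i^\tau(z)-p_i$. Property 1 applied to $f_i^\tau-m_i$ gives $\|\xi\|^2\le2\tau L\gamma_i$. After the query, the $i$-th model is at least $m_i(y)+\gamma_i+\langle\xi,y-z\rangle$. Using $v\in\partial\psi^\#(z)$, (7) and (5), the new potential is at least

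$$V+\frac{\gamma_i}n+\min_y\Big\{\frac{\langle\xi,y-z\rangle}n+\frac\mu2\|y-z\|^2\Big\}=V+\frac{\gamma_i}n-\frac{\|\xi\|^2}{2\mu n^2}\ge V+\frac{\gamma_i}{2n}.$$

**(b)** The supremum defining $\psi^\#(z)$ is attained at $v$. Using the same $v$ in the definition of $(\psi^+)^\#$ gives

$$(\psi^+)^\#(y)\ge\psi^\#(z)+\langle v,y-z\rangle+\eta,\tag{8}$$

with equality at $y=u$. Together with (7), this proves (b).

**(c)** Equality in (8) shows that $u\in\operatorname{dom}(\psi^+)^\#=K$. Let $D=\|u-z\|$. Since $\eta\le\Gamma/N$ and $\Gamma\ge\Delta$, Lemma A.1 yields

$$D\le\max\Big\{\frac\rho N,\frac{\Lambda\Gamma}{\alpha N}\Big\}=\frac{\rho\Gamma}{N\Delta},\qquad\text{so}\qquad\mu D^2\le\frac\Gamma{N^2}.$$

Property 3, equality in (8), and (7) give $\psi^+(u)+m(u)\le V+\eta+\mu D^2/2$. Property 1 and (5) give $f^\tau(u)-m(u)\le2\bar\gamma+n\mu D^2/2$. Add these two inequalities. Since $N\ge64\sqrt n$, the terms other than $V+2\bar\gamma$ total at most

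$$\frac\Gamma N+\frac{(n+1)\Gamma}{2N^2}\le\frac\Gamma{32}.\qquad\square$$

### Proof of Lemma 3.4

**Cost.** By Lemma 3.2 and the loop condition, all inner steps except the last raise $V$ by less than $\Gamma/2$ in total. Each rejected averaging step raises it by more than $\Gamma/N$. Thus there are at most $N+N/2+1\le2N$ averaging steps.

The type of each step is drawn independently of the past. The loop therefore ends almost surely, and the expected number of sampling steps is at most $(32n/N)\cdot2N=64n$. Adding the two snapshots gives the stated counts.

**Model errors.** By Lemma 3.3(a), the quantities $\gamma_i/(2n)$ of the sampling steps sum to at most $\Gamma/2+\Gamma/8$. Each $\bar\gamma$ is determined before the step type and the index are drawn. Hence

$$\mathbb E\sum_{\text{averaging}}\bar\gamma=\frac N{32n}\,\mathbb E\sum_{\text{sampling}}\gamma_i\le\frac N{32n}\cdot2n\cdot\frac{5\Gamma}8=\frac{5N\Gamma}{128}.$$

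By Markov's inequality, with probability at least $7/12$,

$$\frac2N\sum_{\text{averaging}}\bar\gamma\le\frac{3\Gamma}{16}.\tag{9}$$

**Descent.** Suppose that (9) holds and $N$ steps are accepted. Let $u_k$, $\psi_k^+$ and $\bar\gamma_k$ belong to the step that produces $x_k$. All $x_k$ lie in $X$ by convexity.

The point $x_k$ is at distance $D_k/a_k$ from the point where $\phi$ was queried, with $D_k\le\rho\Gamma/(N\Delta)$. Use smoothness at that query point, the fact that its tangent lies below $\phi$ at $x_{k-1}$, and the convexity of $r$. This gives

$$a_k(r+\phi)(x_k)\le a_{k-1}(r+\phi)(x_{k-1})+\psi_k^+(u_k)+\frac{L_0D_k^2}{2a_k}.\tag{10}$$

Since $\tau\le1/2$, we have $a_k\ge N/(2\tau)$. By (4) and (5), the last term of (10) is at most $\Gamma L_0\theta^3W^2/(N^3\Delta)\le\Gamma/32$.

Also $x_N=(1-\tau)x+\frac\tau N\sum_ku_k$, so the convexity of $f^\tau$ gives

$$f(x_N)\le(1-\tau)f(x)+\frac\tau N\sum_kf^\tau(u_k).$$

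Sum (10), divide by $a_N=N/\tau$, and add this inequality. Lemma 3.3(c), the loop condition $V<F(x)-\Gamma/2$ and (9) then yield

$$F(x_N)\le F(x)+\tau\Big(-\frac\Gamma2+\frac\Gamma{16}+\frac2N\sum_k\bar\gamma_k\Big)\le F(x)-\frac{\tau\Gamma}4=F(x)-\frac{\theta\Delta}4 .$$

So the epoch can fail only when (9) is violated. □

### Proof of Theorem 3.5

If $K$ becomes empty, Lemma 3.2 gives $F^*>\nu$. Thus $\underline F\le F^*$ always holds, and the output is correct. Each completed phase reduces $F(x)-\underline F$ from $4\Delta$ to at most $3\Delta$.

A phase contains at most $\lceil4/\theta\rceil$ descents. Since $0\le\omega(K)\le W$, it contains at most $2\Lambda/\theta+1$ cuts. Between consecutive resets, $\Gamma$ is halved at most $\log_2(\bar\Gamma/\Delta)$ times.

Every phase has $\Delta>\epsilon/4$. Hence this last number is $\mathcal O(\ell)$, and $\Lambda=\mathcal O(\sqrt\ell)$. A phase therefore has $\mathcal O(\ell^{3/2}/\theta)$ epochs that do not fail. By Lemma 3.4, its expected number of epochs is at most twice this bound.

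The expected costs of the phase are thus $\mathcal O(\ell^{3/2}n/\theta)$ and $\mathcal O(\ell^{3/2}N/\theta)$, where

$$\frac1\theta\le2+\Big(\frac{2LW^2}{n\Delta}\Big)^{1/3},\qquad\frac N\theta\le\frac{65\sqrt n}\theta+\Big(\frac{32L_0W^2}\Delta\Big)^{1/3}.$$

On every run there are $\mathcal O(\ell)$ phases, and geometric decrease gives $\sum\Delta^{-1/3}=\mathcal O(\epsilon^{-1/3})$. Summing over the phases proves both bounds and almost sure termination. □

### Proof of Theorem 4.1

The Moreau envelope $h_\sigma$ is convex and $1/\sigma$-smooth, and $h_\sigma\le h\le h_\sigma+\sigma M^2/2$. Its value and its gradient $(w-\operatorname{prox}_{\sigma h}(w))/\sigma$ require one PO call. Hence $\phi$ is $L_0$-smooth with $L_0=\|A\|^2M^2/\epsilon$.

The $\ell_1$ ball contains a solution, so an $\epsilon/2$-minimizer of $f+\phi$ on it is an $\epsilon$-minimizer of $f+h(A\,\cdot)$. Apply Theorem 3.5 with $W=R\sqrt{2\log(2d)}$. □

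## Appendix C: Proofs for Section 5

Both theorems use a chain of constraints placed on random coordinates, which keeps the $\ell_1$ norm of the solution small. Intersecting the constraints with a Euclidean ball prevents long queries from locating those coordinates.

### The Hard Instance

Fix $k\ge2$ and $b>0$, and let $\delta=b/(4k)$. Choose distinct coordinates $j_1,\dots,j_k$ uniformly at random. The $k$ *links* are the constraints

$$x_{j_1}\ge b,\qquad x_{j_l}\ge x_{j_{l-1}}-2\delta\quad(2\le l\le k).$$

Link $l$ has an owner $o_l$, and the owners are independent of the coordinates. Let $\mathcal B$ be the Euclidean ball of radius $b\sqrt k$ about the origin. Let $C_i$ be the set of points in $\mathcal B$ that satisfy all links owned by $i$. The point $x^*=b\sum_le_{j_l}$ belongs to every $C_i$, and it has $\|x^*\|_1=kb$ and $\|x^*\|=b\sqrt k$.

Consider an algorithm that makes $Q$ queries $(i,x)$ for the projection $\Pi_{C_i}x$ and outputs $\hat x$. Define a *reference run* with the same random seed and a counter $l$, initially zero. On a query $(i,x)$, increase $l$ repeatedly while $l<k$ and $o_{l+1}=i$. Then answer with the projection onto the set obtained from $C_i$ by dropping all links after the $l$-th.

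**Lemma C.1.** *Let $d\ge65(Q+1)k^4$. Except on an event of probability at most $1/4$, the following holds: if the reference run ends with $l<k$, then the output of the true run satisfies*

$$\sum_i\operatorname{dist}^2(\hat x,C_i)\ge\frac{b^2}{16k}.$$

*Proof.* In the reference run, let $y_t$ be the $t$-th answer and $l_t$ the counter after it. Let $y_{Q+1}$ be the projection of the output onto $\mathcal B$, and put $l_{Q+1}=l_Q$.

Fix the owners and the seed. The event $\{l_t=l\}$, and the value of $y_t$ on it, are determined by $j_1,\dots,j_l$. Given these, each later coordinate is uniform over at least $d-k$ possibilities. Since $y_t\in\mathcal B$, at most $kb^2/\delta^2=16k^3$ of its entries exceed $\delta$ in absolute value. A union bound shows that

$$|(y_t)_{j_l}|\le\delta\quad\text{for all }t\le Q+1\text{ and all }l>l_t,\tag{11}$$

except with probability at most $16(Q+1)k^4/(d-k)\le1/4$.

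Under (11), $y_t$ satisfies every link numbered at least $l_t+2$. Link $l_t+1$, if it exists, is not owned by the queried index $i$. So $y_t\in C_i$. Being the projection onto a superset of $C_i$, it is the true projection. By induction, the two runs coincide.

Now suppose $l_Q<k$, and write $y=y_{Q+1}$. Let $\beta_l\ge0$ be the amount by which $y$ violates link $l$. Since $y_{j_k}\le\delta$, telescoping gives $\sum_l\beta_l\ge b-2k\delta=b/2$. Hence $\sum_l\beta_l^2\ge b^2/(4k)$.

Fix $i$ and put $e=y-\Pi_{C_i}y$. Each link owned by $i$ has $\beta_l\le|e_{j_{l-1}}|+|e_{j_l}|$, with the first term omitted for $l=1$. Therefore $\sum_{l:o_l=i}\beta_l^2\le4\|e\|^2$. Finally, $\|e\|\le\operatorname{dist}(\hat x,C_i)$, because $\Pi_{\mathcal B}$ is nonexpansive and fixes $C_i$. Summing over $i$ proves the claim. □

### Proof of Theorem 5.1

Choose the owners independently and uniformly from $\{1,\dots,n\}$. Set $b=\min\{R/k,R_2/\sqrt k\}$ and

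$$f_i(x)=\frac L2\operatorname{dist}^2(x,C_i)-\lambda\sum_{j=1}^dx_j .$$

These functions are convex and $L$-smooth, and one projection simulates one IFO call. We have $F(x)\ge\frac L{2n}\sum_i\operatorname{dist}^2(x,C_i)$ and $F(x^*)=0$. So $x^*$ is a solution, and it satisfies both norm bounds.

Extend the reference run indefinitely by cyclic queries. For $0\le l<k$, let $T_l$ be the number of queries that end with the counter equal to $l$. Each such query has tested one index against $o_{l+1}$ and missed.

Condition on the seed, the coordinates and $o_1,\dots,o_l$. This determines $T_0,\dots,T_{l-1}$. It also determines the sequence of indices tested against $o_{l+1}$ until the first hit. Hence $T_l\ge\lfloor n/2\rfloor\ge n/3$ with conditional probability at least $1/2$.

By stochastic domination and Hoeffding's inequality, more than $k/4$ of the $T_l$ are at least $n/3$, except with probability $e^{-k/8}\le e^{-3}<1/12$. In that case $\sum_{l<k}T_l>kn/12\ge T$, so the counter is below $k$ after $T$ queries.

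Lemma C.1 with $Q=T$ now gives $F(\hat x)\ge Lb^2/(32nk)$ with probability at least $1-1/4-1/12=2/3$. By averaging, the same probability bound holds for some fixed choice of owners and coordinates. □

### Proof of Theorem 5.2

Give the odd links to owner 1 and the even links to owner 2. Set $b=R/k$ and

$$h(w)=M\operatorname{dist}\Big(w,\ \frac a{\sqrt2}(C_1\times C_2)\Big).$$

This function is convex, nonnegative and $M$-Lipschitz, and $h(Ax^*)=0$. Its proximal point moves $w$ toward its projection by the smaller of $\sigma M$ and the distance. Thus one projection onto each of $C_1$ and $C_2$ simulates a PO call.

The owners alternate, so each projection raises the counter by at most one. After $Q=2T$ projections, the counter is below $k$. By Lemma C.1, with probability at least $3/4$,

$$h(A\hat x)=\frac{aM}{\sqrt2}\Big(\sum_{i=1}^2\operatorname{dist}^2(\hat x,C_i)\Big)^{1/2}\ge\frac{aMb}{4\sqrt{2k}}\ge\frac{aMR}{6k^{3/2}}.$$

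Averaging over the coordinates gives a fixed instance. □
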